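# Harmless and Harmful Interpolation in Linear Convolutional Networks with Trained Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the kernel size of a two layer linear convolutional network controls the cost of interpolating noisy labels when both layers are trained. Aerni et al. (2023) proved that convolutional kernel regression passes from harmless to harmful interpolation as its inductive bias gets stronger, and left open a proof for models that learn features. We consider $n$ Gaussian inputs in dimension $D\gg n$, kernel size $K$, any number of channels, and targets with power-law Fourier coefficients. We show the following. (a) The risks of the minimum weight norm interpolator and of the best weight decay follow explicit power laws, with matching upper and lower bounds. (b) For slowly decaying targets, interpolation is harmless up to an explicit kernel size and increasingly harmful beyond it. (c) For rapidly decaying targets, interpolation is harmful throughout the polynomial range $D/n\ll K\ll D$. The proofs rest on the fact that any sum of filter power spectra is the power spectrum of a single filter.

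## 1 Introduction

Overparametrized models can fit noisy labels exactly and still predict well (Bartlett et al., 2020; Muthukumar et al., 2020). Donhauser et al. (2022) proposed that this depends on the strength of the inductive bias: a stronger bias helps to find the signal, but makes fitting the noise more damaging.

Aerni et al. (2023) made the proposal precise. They call interpolation *harmless* if the minimum norm interpolator has the same rate as the optimally regularized estimator, and *harmful* otherwise. For regression with a fixed convolutional kernel, they proved a phase transition between the two as the filter size varies. They observed the same trend in trained networks and posed the problem of "proving this trend for models with feature learning."

This paper asks: *when the filters are learned, for which kernel sizes is interpolation harmless?* The analysis for fixed kernels uses a closed form estimator and a known spectrum. With trained filters, the spectrum depends on the labels, including their noise.

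### 1.1 Our contribution

We answer the question for two layer linear convolutional networks. Suppose the $i$-th largest frequency of the target has amplitude $i^{-a}$, where $a\ge1$, and put $q=1-\frac1{2a}$.

**Theorem 1 (Informal).** *For $D/n\ll K\ll D$ and any number of channels, up to factors $n^{o(1)}$,*

$$\text{risk of the interpolator}\approx\Big(\frac{D}{Kn}\Big)^{\min\{q,\frac34\}}+\sqrt{\frac KD}+\frac nD,$$

$$\text{risk with optimal weight decay}\approx\Big(\frac{D}{Kn}\Big)^{\min\{q,\frac{4q}{4q+1}\}}.$$

Here a larger kernel is a stronger bias toward sparsity in frequency. It always helps the regularized network, but eventually hurts the interpolator. For $a\le2$ this gives the phase transition. For $a>2$ the harmless phase disappears, because the learned filter leaks into frequencies near the signal.

**Proof technique.** Jagadeesan et al. (2022) showed that the weight norm needed to realize a predictor does not depend on the number of channels. Their key idea is that a sum of autocorrelations of filters of length $K$ is the autocorrelation of one such filter.

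We use this idea in two directions. To construct networks of small norm, we add up polynomially many narrow spectra and realize the sum with one filter. To analyze the trained network, we reduce it to one filter. That filter solves an eigenvector equation, from which we read off its leakage.

### 1.2 Related Work

Wang et al. (2022) found the rate $1/\log(D/n)$ for minimum $\ell_1$ norm interpolation, and Donhauser et al. (2022) obtained polynomial rates for $\ell_p$ norms with $p>1$. Interpolation with general norms is studied by Koehler et al. (2021), Kur and Bizeul (2026), and Barzilai and Shamir (2026). Zhou et al. (2023) give upper bounds for the nuclear norm.

Among models that learn features, Zhou and Ge (2023) design a parametrization that overfits benignly in sparse regression. Cao et al. (2022) find a signal-to-noise threshold for convolutional classifiers on two-patch data. To our knowledge, no earlier work gives matching rates for interpolation and for optimal regularization as a function of the size of a trained filter.

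### 1.3 Notation

Coordinates and frequencies are indexed by $\mathbb Z_D$, and $|j|$ is the circular distance from $j$ to $0$. We write $\widehat w$ for the unitary discrete Fourier transform. Norms use counting measure, and $\|\cdot\|=\|\cdot\|_2$. The frequency response of $u\in\mathbb C^K$ is $P_u(j)=\sum_{k<K}u_ke^{-2\pi\mathrm ijk/D}$. The response of the all-ones filter is $\mathsf D_K$, so

$$|\mathsf D_K(j)|=\frac{|\sin(\pi Kj/D)|}{|\sin(\pi j/D)|}\le\min\Big\{K,\frac D{2|j|}\Big\}.$$

All statements are for large $n$, and *whp* means with probability tending to one. The symbol $\lesssim$ hides constants independent of $n$. A quantity is *negligible* if it is smaller than every inverse power of $n$.

### 1.4 Network and data model

The network has $C\ge1$ channels, with filters $u_c\in\mathbb R^K$ and output weights $v_c\in\mathbb R^D$. It computes

$$\sum_{c}\sum_{l\in\mathbb Z_D}v_c[l]\sum_{k<K}u_c[k]\,x[l+k]=\langle w,x\rangle,\qquad \widehat w=\sum_cP_{u_c}\widehat v_c .$$

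We observe $y=Xw^*+\xi$, where $X\in\mathbb R^{n\times D}$ and $\xi\in\mathbb R^n$ have independent standard Gaussian entries. The excess risk is $\mathcal E(w)=\|w-w^*\|^2$. For $\lambda>0$, let $w_\lambda$ be the predictor of any global minimizer of

$$\|y-Xw\|^2+\lambda\sum_c\big(\|u_c\|^2+\|v_c\|^2\big).$$

Let $w_0$ be the predictor of any interpolating network of minimum weight norm.

**Scaling.** Fix $\alpha>0$ and $\beta\in(0,1)$, and let $D=n^{1+\alpha+o(1)}$ and $K=n^{\alpha+\beta+o(1)}$.

**Target.** Fix $a\in[1,\infty]$. The real vector $w^*$ has Fourier coefficients of modulus $b_i=i^{-a}$ at frequencies $\pm j_i$, for $1\le i\le n$, and zero elsewhere. The phases are arbitrary, and $a=\infty$ is a single sinusoid. The frequencies are unknown to the learner. We assume that, for a constant $c_0>0$ and every $s\le n$,

$$\text{the }2s\text{ points }\pm j_1,\dots,\pm j_s\text{ are pairwise at distance at least }c_0D/s.\tag{1}$$

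For example, (1) holds if $j_i$ is the integer nearest to $iD(\sqrt5-1)/2$, modulo $D$.

*Remark.* Feature learning is necessary in this model. With frozen filters, the fitted predictor lies in a subspace of dimension at most $n$ that does not depend on the labels. Its risk, averaged over targets from an orthonormal basis of sinusoids, is therefore at least $1-n/D$.

## 2 Risk as a function of the kernel size

With $q=1-\frac1{2a}\in[\frac12,1]$, define

$$\kappa_{\rm int}=\min\Big\{\beta q,\ \frac{3\beta}4,\ \frac{1-\beta}2,\ \alpha\Big\},\qquad \kappa_{\rm opt}=\beta\min\Big\{q,\ \frac{4q}{4q+1}\Big\}.$$

Fix $c_1\in(0,1)$. We say that $w_\lambda$ *fits noise* if $\|y-Xw_\lambda\|^2\le(1-c_1)n$. In particular, $w_0$ fits noise.

**Theorem 2.** *For every $\eta>0$, whp the following hold for all $C\ge1$ and all choices of minimizers.*

*(a)* $n^{-\kappa_{\rm int}-\eta}\le\mathcal E(w_0)\le n^{-\kappa_{\rm int}+\eta}$.

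*(b) Every $\lambda\ge0$ has $\mathcal E(w_\lambda)\ge n^{-\kappa_{\rm opt}-\eta}$. A deterministic choice of $\lambda$ has $\mathcal E(w_\lambda)\le n^{-\kappa_{\rm opt}+\eta}$.*

*(c) Every $w_\lambda$ that fits noise has $\mathcal E(w_\lambda)\ge n^{-\kappa_{\rm int}-\eta}$.*

The lower bound in (b) holds for all $\lambda$ at once, so it covers tuning by an oracle. Comparing the two exponents gives the phase diagram.

**Corollary 3 (Phase transition).** *The gap $\kappa_{\rm opt}-\kappa_{\rm int}$ is nondecreasing in $\beta$, and strictly increasing where it is positive.*

*(a) If $1\le a\le2$, the gap is zero exactly when $\beta\le\beta^*:=\min\{\frac1{1+2q},\frac\alpha q\}$.*

*(b) If $a>2$, the gap is positive for every $\beta\in(0,1)$.*

When the gap is positive, Theorem 2(c) shows that an optimally regularized network cannot fit any constant fraction of the noise. For a single sinusoid and $\alpha\ge3/10$, the best exponent of any interpolating network in this family is $3/10$, attained at $\beta=2/5$. With weight decay, the exponent tends to $4/5$ as $\beta\to1$.

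## 3 Main technical tool: the power spectrum of the filter

Throughout, put

$$m=\frac DK,\qquad\varepsilon=\frac mn,\qquad\delta=\frac1{\sqrt m},\qquad L=\log n .$$

A filter of length $K$ resolves frequencies only up to *bands* of width $m$. Fitting one band costs variance $\varepsilon$, and the noise energy in a band has relative fluctuations of size $\delta$. Both $\varepsilon$ and $\delta$ are polynomially small.

Let $\mathcal S_K$ be the convex cone of nonnegative trigonometric polynomials of degree less than $K$. For $S\in\mathcal S_K$, write $S_j$ for the value at $2\pi j/D$. By the Fejér–Riesz theorem, each $S\in\mathcal S_K$ equals $|P_u|^2$ for some $u\in\mathbb C^K$, and $u$ can be taken real if $S$ is even. This is the classical form of the autocorrelation lemma of Jagadeesan et al. Parseval and Cauchy–Schwarz give

$$\|S\|_1=D\|u\|^2,\qquad S_j\le\tfrac KD\|S\|_1.\tag{2}$$

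Let $\mathcal R(w)$ be half the minimum squared weight norm of a network realizing $w$. The next lemma restates their result in the form we need.

**Lemma 4.** *For every $C\ge1$, $\mathcal R$ is the same norm. It and its dual norm satisfy*

$$\mathcal R(w)^2=\min_{S\in\mathcal S_K}\frac{\|S\|_1}D\sum_j\frac{|\widehat w_j|^2}{S_j},\qquad\mathcal R_*(z)^2=\max_{S\in\mathcal S_K,\ \|S\|_1=D}\ \sum_j|\widehat z_j|^2S_j,$$

*with $0/0=0$ and $S\neq0$. Moreover, $\mathcal R(w)\le\min\{\|w\|,\|\widehat w\|_1/\sqrt K\}$ and $\|z\|\le\mathcal R_*(z)\le\sqrt K\|z\|$.*

Thus $w_\lambda$ minimizes $\frac12\|y-Xw\|^2+\lambda\mathcal R(w)$ for $\lambda>0$, and $w_0$ minimizes $\mathcal R$ subject to $Xw=y$. The contribution of the signal to the risk will be described by

$$\Psi(t)=\min\{1,t^2\varepsilon\}^q+\varepsilon\,(t^2\varepsilon)^{-1/4}.$$

Here $t$ is an effective threshold in units of the noise level. The first term is shrinkage bias and the second is leakage.

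### 3.1 Upper bounds

**Proposition 5.** *(a) Whp, $\mathcal E(w_0)\lesssim L^6\Psi(1)+L\delta+n/D$.*

*(b) Let $t\ge L$ be deterministic with $t^2\varepsilon\le n^{-\Omega(1)}$, and let $\lambda=2t\sqrt{nD}$. Whp, $\mathcal E(w_\lambda)\lesssim L^6\Psi(t)$.*

**Proof sketch.** The constraint $\mathcal R_*(z)\le t\sqrt D$ is linear in $|\widehat z|^2$. We construct an approximate subgradient at $w^*$ by erasing the noise near each large frequency and putting almost all of the freed capacity on that frequency. Balancing the erased noise against the lost capacity gives the leakage term. The full proof is in Appendix B.

### 3.2 Lower bounds for every weight decay

Put $g=X^\top\xi/\|\xi\|$. This is a standard Gaussian vector independent of $\xi$. Consider the denoising problem

$$\widetilde w_t=\arg\min_w\ \tfrac12\|Y-w\|^2+t\sqrt{D/n}\,\mathcal R(w),\qquad Y=w^*+g/\sqrt n,$$

and let $d_t=\|\widetilde w_t-w^*\|$.

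**Lemma 6.** *Whp, for every $w_\lambda$ with $\mathcal E(w_\lambda)\le1/4$ there is $t\ge1/2$ such that $d_t\lesssim\|w_\lambda-w^*\|+1/n$. If $w_\lambda$ fits noise, then also $t\lesssim1$.*

**Lemma 7.** *Whp, $d_t^2\gtrsim L^{-15}\Psi(t)$ for all $t\ge1/2$.*

**Proof sketch.** The denoiser multiplies $\widehat Y$ by $S/(1+S)$, where $S=|P_u|^2$ and $u$ lies in the kernel of a positive semidefinite Toeplitz form. Testing this form against a pure tone shows that a peak of height $A$ in $S$ costs the variance of about $\sqrt A$ bands. Both lemmas are proved in Appendix C.

### 3.3 The cost of fitting noise

**Lemma 8.** *Whp, every $w_\lambda$ that fits noise has $\mathcal E(w_\lambda)\gtrsim n/D$. If $\frac{1-\beta}2<\min\{\alpha,\beta q,\frac{3\beta}4\}$, then for every $\eta>0$, whp every such $w_\lambda$ also has $\mathcal E(w_\lambda)\ge\delta n^{-\eta}$.*

**Proof sketch.** The network saves weight norm by tuning its filter to bands where $g$ is unusually large. We construct such a filter on about $n/\delta$ frequencies. We then show that a comparable saving requires substantial weight on a set of about the same size, which costs risk $\delta$. The same extremal constant governs both steps, so its value is not needed. See Appendix D.

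### 3.4 Proof of Theorem 2

We have $\Psi(t)\asymp\varepsilon^q+\varepsilon^{3/4}$ for $t\asymp1$. Proposition 5(a) gives the upper bound in (a).

If $w_\lambda$ fits noise, Lemmas 6 and 7 give $\mathcal E(w_\lambda)\gtrsim L^{-15}\Psi(1)$. Lemma 8 supplies the term $n/D$, and supplies the term $\delta$ whenever its exponent is strictly the smallest. This proves (c) and the lower bound in (a).

The two terms of $\Psi$ are equal at $t^2\varepsilon=\varepsilon^{4/(4q+1)}$. Hence

$$\inf_{t\ge1/2}\Psi(t)\asymp\varepsilon^{\min\{q,\,4q/(4q+1)\}},$$

and Lemmas 6 and 7 give the lower bound in (b). For the upper bound, apply Proposition 5(b) with $t^2\varepsilon=L^2\max\{\varepsilon,\varepsilon^{4/(4q+1)}\}$. ∎

### 3.5 Connection to previous work

**Comparison to Aerni et al. (2023).** Their target is local, so their strong bias is a small filter. Our target is sparse in frequency, and $\mathcal R$ moves from the $\ell_2$ norm at $K=1$ to a Fourier $\ell_1$ norm at $K=D$ (Gunasekar et al., 2018). In both models, the change in filter size that helps the regularized estimator eventually makes interpolation harmful.

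**Comparison to Koehler et al. (2021).** We follow their use of Gordon's inequality for interpolators. Using it with the dual norm alone leaves a term of order $\sqrt\varepsilon$, which has the right exponent only for $a=1$. The faster rates need the subgradient construction, and the lower bounds need separate arguments.

## 4 Discussion

The transition from harmless to harmful interpolation occurs in a network that learns its filters, at a kernel size that does not depend on the width. Feature learning adds two sources of error: the filter adapts to the noise, and it leaks around the signal.

Our results concern global minimizers of linear networks on one dimensional Gaussian inputs, and they identify exponents. They do not cover the ReLU networks in the experiments of Aerni et al., or the trajectory of gradient descent. Two dimensional inputs also remain open, since factorization into a single filter fails there.

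## References

- M. Aerni, M. Milanta, K. Donhauser, F. Yang. Strong inductive biases provably prevent harmless interpolation. ICLR, 2023.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
- D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. Found. Comput. Math., 2012.
- K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. ICML, 2022.
- X. Fan, I. Grama, Q. Liu. Cramér large deviation expansions for martingales under Bernstein's condition. Stoch. Process. Appl., 2013.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.
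- M. Jagadeesan, I. Razenshteyn, S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. COLT, 2022. arXiv:2102.12238.
- T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. Ann. Probab., 2005.
- F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. NeurIPS, 2021.
- G. Kur, P. Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956, 2026.
- V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE JSAIT, 2020.
- G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. Adv. Math., 2006.
- A. Sen, B. Virág. The top eigenvalue of the random Toeplitz matrix and the sine kernel. Ann. Probab., 2013.
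- C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
- G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. AISTATS, 2022.
- L. Zhou, Z. Dai, F. Koehler, N. Srebro. Uniform convergence with square-root Lipschitz loss. NeurIPS, 2023.
- M. Zhou, R. Ge. Implicit regularization leads to benign overfitting for sparse linear regression. ICML, 2023.

## A Proof of Lemma 4 and auxiliary results

### A.1 Proof of Lemma 4

Given a network realizing $w$, put $S=\sum_c|P_{u_c}|^2$. Then $\sum_c\|u_c\|^2=\|S\|_1/D$, and Cauchy–Schwarz gives $\sum_c\|v_c\|^2\ge\sum_j|\widehat w_j|^2/S_j$.

Conversely, replacing any $S$ by its even part preserves $\|S\|_1$ and, by convexity, does not increase $\sum_j|\widehat w_j|^2/S_j$. An even $S$ equals $|P_u|^2$ with $u$ real, and $\widehat v=\widehat w/P_u$ completes a one-channel network. Therefore

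$$2\mathcal R(w)=\min_{S\in\mathcal S_K}\Big(\frac{\|S\|_1}D+\sum_j\frac{|\widehat w_j|^2}{S_j}\Big).$$

The objective is jointly convex in $(w,S)$, so $\mathcal R$ is convex. Optimizing the scale of $S$ gives the stated formula and homogeneity. The unit ball consists of the one-channel predictors with $\|u\|,\|v\|\le1$, which gives the dual formula.

The choices $S=1$ and $S=\sum_j|\widehat w_j|\,|\mathsf D_K(\cdot-j)|^2$, together with (2), give the inequalities. ∎

### A.2 Localization in frequency

Put $p=\lceil L^2\rceil$ and $\tau=4^{-p}$, which is negligible.

**Lemma 9.** *For each real $k\ge1$ there is a trigonometric polynomial $\chi$ of degree at most $K/k$ with $0\le\chi\le1$, $\chi_0=1$, and $\chi_j\le\tau$ for $|j|\ge pkm$. Consequently, for all $S\in\mathcal S_K$ and all $j$,*

$$(1-1/k)\,mS_j\le\sum_{|l-j|<pkm}S_l+\tau\|S\|_1.\tag{3}$$

*Proof.* Take $\chi=|\mathsf D_\ell/\ell|^{2p}$ with $\ell=\lceil K/(pk)\rceil$. For (3), apply (2) to $S\cdot\chi(\cdot-j)$, with $K+\deg\chi$ in place of $K$, and use $(1+1/k)^{-1}\ge1-1/k$. ∎

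### A.3 The periodogram of the noise

For a standard Gaussian $g$, let $E_j=|\widehat g_j|^2=E_{-j}$. For $0\le j\le D/2$ these variables are independent. They are standard exponential, except that they are $\chi^2_1$ at $0$ and $D/2$. Whp, $\max_jE_j\le L^2$.

**Lemma 10.** *For a deterministic $\Omega\subseteq\mathbb Z_D$, outside an event of negligible probability,*

$$\Big|\sum_{j\in\Omega}(E_j-1)S_j\Big|\le L\delta\,\|S\|_1\quad\text{for all }S\in\mathcal S_{2K}.$$

*Proof.* Let $\mathcal D(\phi)=\sum_{|k|<2K}e^{\mathrm ik\phi}$, and let $\phi_l$ run over $4K$ equally spaced angles. Averaging over these angles is exact for degrees below $4K$. Hence, for any numbers $\zeta_j$,

$$\sum_{j\in\Omega}\zeta_jS_j=\sum_l\frac{D\,S(\phi_l)}{4K}Z_l,\qquad Z_l=\sum_{j\in\Omega}c_{jl}\zeta_j,\qquad c_{jl}=\frac{\mathcal D(2\pi j/D-\phi_l)}D.\tag{4}$$

The weights of the $Z_l$ are nonnegative and sum to $\|S\|_1$. Also

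$$|c_{jl}|\le4/m,\qquad\sum_jc_{jl}^2\le4/m,\qquad\sum_lc_{jl}^2\le16/m^2.\tag{5}$$

For $\zeta_j=E_j-1$, Bernstein's inequality gives $\mathbb P(|Z_l|>L\delta)\le e^{-\Omega(L^2)}$. Take a union bound over $l$. ∎

### A.4 Known probabilistic inequalities

**Fact 1** (Gordon's inequality; see Thrampoulidis et al., 2015). Let $G\in\mathbb R^{n\times N}$, $g_1\in\mathbb R^n$ and $g_2\in\mathbb R^N$ be independent standard Gaussians. For closed $T\subseteq\mathbb R^N$ and continuous $\psi$,

$$\mathbb P\big(\exists x\in T:\|Gx\|+\psi(x)<0\big)\le2\,\mathbb P\big(\exists x\in T:\|g_1\|\|x\|+\langle g_2,x\rangle+\psi(x)\le0\big).$$

The cited statement is for compact $T$. The closed case follows by exhaustion.

**Fact 2** (Schechtman, 2006). Let $F:\mathbb R^D\to\mathbb R$ be $r$-Lipschitz, let $\mu_0\in\mathbb R^n$ be a fixed unit vector, and let $\vartheta>0$. With probability at least $1-2e^{-n}$, all unit $\mu$ with $\|\mu-\mu_0\|\le\vartheta$ satisfy

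$$|F(X^\top\mu)-F(X^\top\mu_0)|\lesssim r\vartheta\sqrt n.$$

Indeed, for unit $\mu,\mu'$, the vectors $X^\top(\mu+\mu')$ and $X^\top(\mu-\mu')$ are independent. Given the first, the increment of $F$ is an odd $r$-Lipschitz function of the second. The increments are thus subgaussian with parameter $r\|\mu-\mu'\|$, and Dudley's tail bound applies.

**Fact 3** (Cramér; see Fan et al., 2013). Let $Z=\sum_jZ_j$ have variance one and independent centered terms with $|\mathbb EZ_j^k|\le\frac12k!\,b^{k-2}\mathbb EZ_j^2$ for $k\ge3$. If $b\to0$ and $0\le x=o(b^{-1/3})$, then $\mathbb P(Z>x)=(1+o(1))\,\mathbb P(N(0,1)>x)$.

**Fact 4** (Klein and Rio, 2005). Let $\Xi=\sup_f\sum_jf_j(\zeta_j)$ over a separable class, with independent $\zeta_j$. Suppose the terms are centered and bounded in absolute value by $b$, and each sum has variance at most $V$. Then

$$\mathbb P(\Xi\ge\mathbb E\Xi+x)\le\exp\Big(-\frac{x^2}{2V+4b\,\mathbb E\Xi+3bx}\Big).$$

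## B Proof of Proposition 5: upper bounds

Write $\Delta(h)=\mathcal R(w^*+h)-\mathcal R(w^*)$ and $\rho_t^2=L^6\Psi(t)$. Controlling the error by the distance from the noise to a subgradient is standard (Chandrasekaran et al., 2012). We use an approximate subgradient.

### B.1 Constructing an approximate subgradient

For $1\le t\le\varepsilon^{-1/2}$, define

$$s=\#\{i:b_i\ge t\sqrt\varepsilon\},\qquad k_i=\Big(\frac{b_i}{t\sqrt\varepsilon}\Big)^{1/2},\qquad J_t=\bigcup_{i\le s}\{j:|j-j_i|<pk_im\text{ or }|j+j_i|<pk_im\}.$$

**Lemma 11.** *Let $g\in\mathbb R^D$ be any vector with $\max_j|\widehat g_j|\le L$. Let $0\le\Lambda\le\Lambda'\le t^2$ with $\Lambda\le L^2$, and suppose that*

$$\sum_{j\notin J_t}|\widehat g_j|^2S_j+\Lambda\sum_{j\in J_t}S_j\le\Lambda'\|S\|_1\quad\text{for all }S\in\mathcal S_K.\tag{6}$$

*Then, for all $h\in\mathbb R^D$,*

$$\langle g,h\rangle\le U(h):=t\sqrt D\,\Delta(h)+\sqrt n\big(\rho_t\|h\|+\rho_t^2+L^2\sqrt\varepsilon\,(\Lambda'-\Lambda)\big).\tag{7}$$

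*Proof.* Define a real vector $z$ as follows. Off $J_t$, let $\widehat z=\widehat g$. At $\pm j_i$ with $i\le s$, give $\widehat z$ the phase of $\widehat{w^*}$ and the squared modulus

$$m\big[\Lambda(1-1/k_i)+(t^2-\Lambda')(1-\sqrt\varepsilon)\big]\le mt^2.$$

On the rest of $J_t$, let $\widehat z=0$.

**Step 1. The dual norm.** We have $s\le\varepsilon^{-1/2}$ and $1\le k_i\le\varepsilon^{-1/2}$ for $i\le s$. Since $pn=o(D)$, assumption (1) makes the $2s$ arcs of radius $pm/\sqrt\varepsilon$ around the $\pm j_i$ disjoint. Apply (3) with $k=k_i$ to the first summand above, and with $k=\varepsilon^{-1/2}$ to the second. With (6), this gives

$$\sum_j|\widehat z_j|^2S_j\le\big(\Lambda'+(t^2-\Lambda')+2st^2\tau\big)\|S\|_1.$$

Thus $\mathcal R_*(z)\le t\sqrt D(1+n\tau)$. Up to a negligible multiple of $1+\|h\|$, it follows that

$$\langle g,h\rangle\le t\sqrt D\,\Delta(h)+\|g-z\|\|h\|+\big[t\sqrt D\,\mathcal R(w^*)-\langle z,w^*\rangle\big].\tag{8}$$

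**Step 2. Sums over the target.** Put $x=t^2\varepsilon$. Then $s\le x^{-1/(2a)}$, so $sx\le x^q$. For $i>s$ we have $b_i\le i^{-1}x^{(1-1/a)/2}$. For $i\le s$ we have $k_i\le i^{-1}\max\{x^{-1/4},x^{-1/(2a)}\}$. Summing,

$$\sum_ib_i\lesssim L,\qquad\sqrt x\sum_{i>s}b_i\lesssim Lx^q,\qquad\varepsilon\sum_{i\le s}k_i\lesssim L\Psi(t).$$

**Step 3. The error terms.** First,

$$\frac{\|g-z\|^2}n\lesssim\frac{L^2|J_t|}n+sx\lesssim L^5\Psi(t).$$

Next, $\mathcal R(w^*)\le2\sum_ib_i/\sqrt K$ by Lemma 4. Also $|\widehat z_{j_i}|\ge|\widehat z_{j_i}|^2/(t\sqrt m)$ for $i\le s$, and $|\widehat z_{j_i}|\le L\le\sqrt m$ for $i>s$. So the bracket in (8), divided by $\sqrt n$, is at most

$$2\sqrt\varepsilon\sum_{i\le s}b_i\Big(\frac{\Lambda'-\Lambda}t+\frac{L^2}{tk_i}+t\sqrt\varepsilon\Big)+4\sqrt x\sum_{i>s}b_i\lesssim L\sqrt\varepsilon(\Lambda'-\Lambda)+L^3\Psi(t).$$

Here we used $\sqrt\varepsilon\,b_i/(tk_i)=\varepsilon k_i$ and $t\varepsilon\le x^q$. Substituting into (8) proves (7). ∎

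### B.2 Concluding Proposition 5

Suppose that $t,\Lambda,\Lambda'$ are deterministic and that (6) holds whp for a standard Gaussian vector. Apply Fact 1 to $G=[\xi\ X]$ and the vectors $(\iota,-h)$, where $\iota\in\{0,1\}$. By Lemma 11 and concentration of $\|g_1\|$, whp

$$\|\iota\xi-Xh\|\ge(\sqrt n-L)\sqrt{\iota^2+\|h\|^2}-\iota L-U(h)\quad\text{for all }h.\tag{9}$$

**Part (a).** By Lemma 10, (6) holds whp with $\Lambda=1$ and $\Lambda'=t^2=1+L\delta$. Let $h=w_0-w^*$ and $r=\|h\|$.

The vector $w^*+X^+\xi$ interpolates, and $\|\xi\|^2/\|X^+\xi\|^2$ has the $\chi^2_{D-n+1}$ distribution. Since $\delta\ge n^{-1/2}$, whp

$$\Delta(h)\le\|X^+\xi\|\le\sqrt{n/D}\,\big(1+O(L\delta+n/D)\big).$$

As $Xh=\xi$, inequality (9) with $\iota=1$ gives

$$(1-L\delta)\sqrt{1+r^2}\le1+O(L\delta+n/D)+\rho_tr+\rho_t^2.$$

Since $\rho_t\to0$, this forces $r\to0$. It then gives $r^2\lesssim\rho_t^2+L\delta+n/D$.

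**Part (b).** Whp, (6) holds with $\Lambda=\Lambda'=L^2$ at both $t$ and $3t$. Let $h=w_\lambda-w^*$ and $r=\|h\|$. Put $\rho=\max\{\rho_t,\rho_{3t}\}$ and $\Upsilon=\sqrt n(\rho r+\rho^2)$. Comparing the objective at $w_\lambda$ and $w^*$ gives

$$\tfrac12\|Xh\|^2\le\|\xi\|\big(\langle g,h\rangle-t'\sqrt D\,\Delta(h)\big),$$

where $g=X^\top\xi/\|\xi\|$ and $t'=2t\sqrt n/\|\xi\|$. Whp $t'\in[3t/2,3t]$.

A convex combination of (7) at $t$ and $3t$ yields $\|Xh\|^2\le3\sqrt n\,\Upsilon$. Using (7) at $t$ alone, together with $\|Xh\|^2\ge0$, yields $t\sqrt D\,\Delta(h)\le2\Upsilon$. Now (9) with $\iota=0$ gives $\|Xh\|\ge\sqrt n\,r/2-3\Upsilon$. Hence

$$r/2\le3(\rho r+\rho^2)+\sqrt{3(\rho r+\rho^2)},$$

and $r\lesssim\rho$ because $\rho\to0$. ∎

## C Proofs for Section 3.2: lower bounds for every weight decay

We first record two consequences of fitting noise. Put $h=w_\lambda-w^*$ and $f=1-\|\xi-Xh\|/\|\xi\|$. Whp, every $w_\lambda$ that fits noise has $f\ge c_1/3$. Moreover,

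$$\langle g,h\rangle\ge f\|\xi\|,\qquad\Delta(h)\le f\,\mathcal R(h')\ \text{ whenever }Xh'=\xi.\tag{10}$$

The first inequality follows by projecting the residual onto $\xi$. The second holds because $w^*+fh'$ has the same training error as $w_\lambda$.

### C.1 Proof of Lemma 6

**Step 1. The threshold.** Since $\|h\|\le1/2$, we have $w_\lambda\ne0$. The optimality conditions give a unit vector $\mu$ and a number $t>0$ with

$$X^\top\mu\in t\sqrt D\,\partial\mathcal R(w_\lambda),\qquad\xi-Xh=\|\xi-Xh\|\,\mu.$$

For $\lambda>0$, $\mu$ is the normalized residual. For $\lambda=0$, it is the normalized Lagrange multiplier.

Whp the singular values of $X$ lie in $[\sqrt D/2,2\sqrt D]$. Since $t\sqrt D=\mathcal R_*(X^\top\mu)$, Lemma 4 gives $1/2\le t\le2\sqrt K$.

Suppose $w_\lambda$ fits noise. Lemma 10 gives $\mathcal R_*(g)\le\sqrt{2D}$, so (10) gives $\mathcal R(h)\gtrsim\sqrt{n/D}$. Also $\mathcal R(w^*)\lesssim L/\sqrt K=o(\sqrt{n/D})$. Hence $\mathcal R(w_\lambda)\gtrsim\sqrt{n/D}$. Then

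$$t\sqrt D\,\mathcal R(w_\lambda)=\langle\mu,Xw_\lambda\rangle\le\|y\|\lesssim\sqrt n$$

shows that $t\lesssim1$.

**Step 2. A uniform deviation bound.** Let $\mu_0=\xi/\|\xi\|$ and

$$\Gamma_r(z)=\max_{\|h'\|\le r}\big(\langle z,h'\rangle-t\sqrt D\,\Delta(h')\big).$$

This function is concave in $r$. It is $r$-Lipschitz in $z$ and in the parameter $t\sqrt D$.

Condition on $\xi$. Apply Fact 2 with a union bound over dyadic multiples $r,\vartheta$ of $1/n$ up to $4$, and over a grid of spacing $1/n$ for $t\sqrt D$. Whp, for all such $r$, all $t\in[1/2,2\sqrt K]$ and all unit $\mu$,

$$|\Gamma_r(X^\top\mu)-\Gamma_r(g)|\lesssim\sqrt n\,r\,\big(\|\mu-\mu_0\|+1/n\big).\tag{11}$$

**Step 3. Comparison with the denoiser.** Take the smallest such $r$ with $r\ge\|h\|$, and put $z=X^\top\mu$. By the subgradient condition, $h$ maximizes $\langle z,\cdot\rangle-t\sqrt D\Delta$ globally. So $\Gamma_r(z)=\Gamma_{2r}(z)$, and both are attained at $h$.

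The inequality $\langle\mu,\xi-Xh\rangle\ge\langle\mu_0,\xi-Xh\rangle$ gives

$$\Gamma_r(z)\le\Gamma_r(g)-\tfrac12\|\xi\|\,\|\mu-\mu_0\|^2.$$

By (11), $\|\mu-\mu_0\|\lesssim r$. Using (11) again at $r$ and $2r$, we get $\Gamma_{2r}(g)-\Gamma_r(g)\lesssim\sqrt n\,r^2$.

By the definition of the denoiser, $d_t$ maximizes $d\mapsto\Gamma_d(g)-\sqrt n\,d^2/2$. If $d_t>2r$, concavity shows that the slope of $d\mapsto\Gamma_d(g)$ on $[r,2r]$ is at least $\sqrt n\,d_t$. In either case, $d_t\lesssim r$. ∎

### C.2 Proof of Lemma 7

We work on the event that $\max_jE_j\le L^2$ and

$$\sum_{0<l\le km}E_{j_1+l}\sin^2(\pi l/m)\ge km/4\quad\text{for all integers }1\le k\le K/2.\tag{12}$$

The sum has mean $km/2-O(1)$, so this event holds whp by Bernstein's inequality. Fix $t\ge1/2$. We may assume $d_t\le1$.

**Step 1. The equation for the filter.** Let $z=Y-\widetilde w_t$ and $\nu_l=n|\widehat z_l|^2$. Optimality means that

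$$\mathcal R_*(z)\le t\sqrt{D/n},\qquad\langle z,\widetilde w_t\rangle=t\sqrt{D/n}\,\mathcal R(\widetilde w_t).$$

By Lemma 4, the first condition makes the Hermitian form $Q(u)=\sum_l(t^2-\nu_l)|P_u(l)|^2$ positive semidefinite on $\mathbb C^K$.

Realize $\widetilde w_t$ optimally with one channel $(u,v)$. The second condition forces equality in

$$\langle z,\widetilde w_t\rangle\le\|P_u\widehat z\|\,\|v\|\le t\sqrt{D/n}\,\|u\|\|v\|.$$

Hence $Q(u)=0$, and $\widehat v$ is a positive multiple of $\overline{P_u}\widehat z$. After rescaling $u$, we have

$$\widehat z=\widehat Y/(1+S),\qquad S=|P_u|^2.$$

If $\widetilde w_t=0$, the same holds with $u=0$.

Fix $j$, and let $u'$ be the filter with response $\mathsf D_K(\cdot-j)$. The inequality $Q(u')\ge0$ reads

$$t^2-\frac{\nu_j}m\ge\frac1{DK}\sum_{l\ne j}\nu_l\,|\mathsf D_K(l-j)|^2\ge0.\tag{13}$$

Since $u$ is in the kernel of $Q$, it is $Q$-orthogonal to $u'$. That is,

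$$(t^2D-\nu_jK)P_u(j)=\sum_{l\ne j}\nu_lP_u(l)\,\overline{\mathsf D_K(l-j)}.$$

Because $\sqrt S/(1+S)^2\le1$, we conclude that

$$\Big(t^2-\frac{\nu_j}m\Big)\sqrt{S_j}\le B_j:=\frac nD\sum_{l\ne j}|\widehat Y_l|^2\,|\mathsf D_K(l-j)|.\tag{14}$$

**Step 2. Bounding $B_j$.** We claim that $s^{-1}\sum_{i\le s}B_{j_i}\lesssim L^3$ for every $s\le n$.

Use $n|\widehat Y_l|^2\le2L^2+2n|\widehat{w^*_l}|^2$. The first term contributes $O(L^3)$, since $\|\mathsf D_K\|_1\lesssim DL$. For $l=\pm j_{i'}$, assumption (1) gives

$$\sum_{i\le s,\ j_i\ne l}|\mathsf D_K(l-j_i)|\lesssim i'+sL.$$

So the second term contributes at most a constant times $\sum_{i'}b_{i'}^2(i'+L)\lesssim L$. This proves the claim.

**Step 3. Bias.** Let $s=\max\{1,\#\{i:b_i\ge t\sqrt\varepsilon\}\}$. For $j=j_i$ with $i\le s$, we have $|\widehat Y_j|\ge b_i/2$. By Step 2, at least half of these frequencies have $B_j\lesssim L^3$. For each of those there are two cases.

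- If $\nu_j/m\ge t^2/2$, then $|\widehat z_j|\gtrsim t\sqrt\varepsilon$.
- Otherwise (14) gives $S_j\lesssim L^6$, so $|\widehat z_j|\gtrsim b_i/L^6$.

Now $\widetilde w_t-w^*=g/\sqrt n-z$, and $L/\sqrt n=o(L^{-6}\sqrt\varepsilon)$. Summing over these frequencies gives

$$d_t^2\gtrsim L^{-12}s\min\{1,t^2\varepsilon\}\gtrsim L^{-12}\min\{1,t^2\varepsilon\}^q.\tag{15}$$

**Step 4. Leakage.** Take $j=j_1$ and $k=\lceil16d_t^2/\varepsilon\rceil$. Then $1\le k\le K/2$, because $K\varepsilon=D/n\to\infty$. For $0<l\le km$,

$$|\mathsf D_K(l)|\ge\frac K{\pi k}\,|\sin(\pi l/m)|.$$

Also $\|\sqrt n\,z-g\|=\sqrt n\,d_t\le\sqrt{km}/4$. By (12), (13) and the triangle inequality,

$$t^2-\frac{\nu_j}m\ge\frac1{\pi^2k^2m}\Big(\frac{\sqrt{km}}2-\frac{\sqrt{km}}4\Big)^2\gtrsim\frac1k.$$

Then (14) and Step 2 with $s=1$ give $\sqrt{S_j}\lesssim L^3k$. On the other hand, $\nu_j\le mt^2$ and $|\widehat Y_j|\ge1/2$ give $1+S_j\ge1/(2t\sqrt\varepsilon)$. Together,

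$$\varepsilon\,(t^2\varepsilon)^{-1/4}\lesssim L^3(\varepsilon+d_t^2).$$

By (15), $\varepsilon\lesssim L^{12}d_t^2$. The lemma follows. ∎

## D Proof of Lemma 8: the cost of fitting noise

Let $h=w_\lambda-w^*$. By (10), $\|h\|\ge f\|\xi\|/\|g\|$, which gives the bound $n/D$.

For the second claim, put $\varpi=\alpha-\frac{1-\beta}2>0$, so that $Dn^{-\varpi}=(n/\delta)\,n^{o(1)}$. Fix $0<\eta<\varpi/2$. We show that $\|h\|^2\ge\delta n^{-2\eta-o(1)}$, which suffices. The extremal constant in Step 1 and the use of short frequency blocks are adapted from the analysis of random Toeplitz matrices by Sen and Virág (2013).

**Step 1. An extremal constant.** Let $\sigma_K=\max\|S\|_2/\|S\|_1$ over nonzero $S\in\mathcal S_K$, and put $\sigma=\sigma_K$. By (2), $\sigma_K\le\sqrt{K/D}$. Taking $S=|\mathsf D_K|^2$ shows that $\sigma\ge\delta/2$.

We also have $\sigma_K=\max_u\|P_u\|_4^2/(D\|u\|^2)$. Split a filter into two consecutive pieces, and apply the triangle and Cauchy–Schwarz inequalities. This gives $\sigma_{K+K'}\le\sigma_K+\sigma_{K'}$. Hence

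$$\sigma_{K+K'}\le(1+o(1))\,\sigma\quad\text{for }K'=\lfloor K/L\rfloor.\tag{16}$$

Define

$$\gamma_1=\sigma\sqrt{2(\varpi-\eta)L},\qquad\gamma_2=\sigma\sqrt{2(\varpi-2\eta)L}.$$

Both numbers, and their difference, are of order $\delta\sqrt L$.

**Step 2. A filter tuned to the noise.** We show that whp there is $h'$ with

$$Xh'=\xi,\qquad\mathcal R(h')^2\le\frac{\|\xi\|^2}{D(1+\gamma_1-9\delta)}.\tag{17}$$

Let $S^0$ attain $\sigma$, with $\|S^0\|_1=1$. For $x\in\mathbb Z_D$ put $W_x=\sum_jE_jS^0_{j-x}$. After pairing $j$ with $-j$, $W_x-1$ is a sum of independent centered terms. Their weights are at most $2/m$, and the variance of the sum is at least $\sigma^2$. Fact 3, with $b\lesssim\delta$, gives

$$\mathbb P(W_x\ge1+\gamma_1+\delta)\ge n^{-\varpi+\eta-o(1)}$$

uniformly in $x$. Consider

$$H=\Big(\sum_x\big(\sqrt{W_x}-\sqrt{1+\gamma_1}\big)_+^2\Big)^{1/2}.$$

Each $\sqrt{W_x}$ is a seminorm of $g$, and $\sum_xW_x=\|g\|^2$. So $H$ is $1$-Lipschitz in $g$, and its variance is at most one. Also

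$$\mathbb EH^2\ge D\delta^2n^{-\varpi+\eta-o(1)}\to\infty.$$

Thus $H^2\ge\frac12\mathbb EH^2$ whp. By Lemma 10, each term of $H^2$ is at most $(L\delta)^2$. It follows that the number $T$ of shifts with $W_x\ge1+\gamma_1$ is at least $n/\delta$.

Let $S$ be the even part of the sum of $S^0(\cdot-x)$ over these shifts. It is the power spectrum of a single real filter of length $K$. Let $A$ be the real symmetric circulant matrix with eigenvalues $S_j$. Then

$$0\preceq A\preceq I,\qquad\operatorname{tr}A=T,\qquad g^\top Ag\ge(1+\gamma_1)T.$$

Let $X'\in\mathbb R^{(n-1)\times D}$ consist of the components of $X$ along an orthonormal basis of $\xi^\perp$. It is standard Gaussian and independent of $(\xi,g)$, hence of $A$. Whp, $\|X'Ag\|^2\le2n\,g^\top Ag$. Apply Fact 2 and Gaussian concentration to $F(z)=\|A^{1/2}z\|$. Since $T\gg n$, they give $X'AX'^\top\succeq(T/4)I$ whp.

Let $\Pi$ be the orthogonal projection onto $\ker(X'A^{1/2})$. Then

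$$V:=\|\Pi A^{1/2}g\|^2\ge(1-8n/T)\,g^\top Ag\ge(1+\gamma_1-9\delta)T.$$

Set $h'=\|\xi\|\,V^{-1}A^{1/2}\Pi A^{1/2}g$. We have $X'h'=0$ and $\langle g,h'\rangle=\|\xi\|$, so $Xh'=\xi$. Lemma 4 with this $S$ gives $\mathcal R(h')^2\le T\|\xi\|^2/(DV)$, which proves (17).

**Step 3. Few frequencies allow a comparable saving.** Put $t^2=1+\gamma_2+\delta$, $J=J_t$ and $M=pLm$. Partition $\mathbb Z_D$ into arcs $I$ of between $M$ and $3M$ points, and let $I^+$ be the $M$-neighborhood of $I$. Define

$$\Xi_I=\sup\Big\{\sum_{j\in I^+\setminus J}(E_j-1)S_j:\ S\in\mathcal S_{K+K'},\ \|S\|_1\le1\Big\}.$$

By Lemma 10, whp $\Xi_I\le L\delta$ for all $I$.

For all but $O(1)$ arcs, near $0$ and $D/2$, the $E_j$ with $j\in I^+$ are independent standard exponentials. Fix such an arc. Define $\Xi_I'$ by replacing $E_j-1$ with the centered version $\zeta_j$ of $\min\{E_j,L^2\}$. On the event $\max_jE_j\le L^2$, we have $\Xi_I\le\Xi'_I$.

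Use (4) with $\Omega=I^+\setminus J$. By (5) and Rosenthal's inequality, $\mathbb EZ_l^8\lesssim\delta^6\operatorname{Var}Z_l$. Also $\sum_l\operatorname{Var}Z_l\lesssim M/m^2\lesssim L^3\delta^2$. Hence

$$\mathbb E\Xi'_I\le\Big(\sum_l\mathbb EZ_l^8\Big)^{1/8}\lesssim\delta L^{3/8}=o(\gamma_2).$$

Apply Fact 4 with $b=2L^2/m$. By (16), the variance is at most $(1+o(1))\sigma^2$. Therefore

$$\mathbb P(\Xi'_I>\gamma_2)\le n^{-\varpi+2\eta+o(1)}.$$

Let $G$ be the union of the sets $\pm I^+$ over all arcs with $\Xi_I>\gamma_2$. By Markov's inequality, whp

$$|G|\le(n/\delta)\,n^{2\eta+o(1)}.$$

Obtain $g'$ by multiplying $\widehat g$ by $\sqrt{1-L\delta}$ on $G$. Then

$$\|g-g'\|\le L^2\delta\sqrt{|G|}\le\sqrt{n\delta}\,n^{\eta+o(1)}.\tag{18}$$

We claim that $g'$ satisfies (6) with $\Lambda=1-L\delta$ and $\Lambda'=t^2$. Let $\chi$ be given by Lemma 9 with $k=L$. For $S\in\mathcal S_K$, put

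$$S^I=S\cdot\sum_{x\in I}\chi(\cdot-x)/\|\chi\|_1.$$

Then $S^I\in\mathcal S_{K+K'}$ and $\sum_IS^I=S$. The mass of $S^I$ outside $I^+$ is a negligible multiple of $\|S\|_1$. Up to this error, the left side of (6) for $g'$, evaluated at $S^I$, is at most

- $(1+\gamma_2)\|S^I\|_1$ if $\Xi_I\le\gamma_2$;
- $(1-L\delta)(1+L\delta)\|S^I\|_1$ otherwise, since then $I^+\subseteq G$.

Summing over $I$ proves the claim. The term $\delta$ in $t^2$ absorbs the negligible errors.

**Step 4. Conclusion.** The hypothesis on the exponents gives $\rho_t^2=o(\delta)$. Also $L^2\sqrt\varepsilon(\Lambda'-\Lambda)=o(\delta)$. Apply Lemma 11 to $g'$, and use (10), (17) and (18):

$$f\|\xi\|\le\langle g,h\rangle\le f\|\xi\|\sqrt{\frac{1+\gamma_2+\delta}{1+\gamma_1-9\delta}}+\sqrt{n\delta}\,n^{\eta+o(1)}\|h\|+o(\sqrt n\,\delta).$$

The square root is at most $1-\Omega(\delta\sqrt L)$, and $f\|\xi\|\gtrsim\sqrt n$. Hence $\|h\|\ge\sqrt\delta\,n^{-\eta-o(1)}$. None of the events used depends on $\lambda$, so the bound holds for every $w_\lambda$ that fits noise. ∎
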